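# Sharp efficiency bounds for Wald-type tests in logistic regression models based on minimum density power divergence estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much efficiency can be lost, on uncontaminated data, when the classical Wald test in logistic regression is replaced by the Wald-type test based on the minimum density power divergence estimator with tuning parameter $\lambda$. For every design the generalized variance of the estimator is nondecreasing on $0\le\lambda\le1$, and this interval cannot be enlarged. The efficiency for a single hypothesis obeys no such rule: with two covariates it can approximate any continuous curve in $[0,1]$ that starts at one. For mixtures of log-concave designs we obtain sharp lower bounds of Hodges–Lehmann type, valid for any number of covariates and every linear hypothesis. If the linear predictor is symmetric about zero in each component, the least Pitman efficiency over $\lambda\le1$ is $40\pi^2(\pi^2+12)/(7\pi^2+60)^2=0.518\ldots$. Without symmetry, the least efficiency is found exactly in terms of a bound on the modes of the linear predictor. The main tool is an inequality for the second moments of parallel sections of a log-concave distribution.

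## 1 Introduction

Let $Y$ be a binary response and $X=(1,X_1,\dots,X_k)^T$ a vector of explanatory variables, related by
$$
\Pr(Y=1\mid X)=p(X^T\beta),\qquad p(s)=\frac{e^s}{1+e^s}.
$$
The distribution $H$ of $X$ will be called the design. We assume that $E[XX^T]$ is finite and nonsingular. For a matrix $M$ of full column rank $r$, consider the hypothesis
$$
H_0:M^T\beta=m. \tag{1}
$$

Basu et al. (2017) test (1) with a Wald-type statistic built on the minimum density power divergence estimator (MDPDE) of Basu et al. (1998). The tuning parameter $\lambda=0$ gives the classical Wald test. They use values up to $\lambda=1$, and a simulation with two normal covariates leads them to conclude that the robust tests remain competitive on clean data. Their asymptotic covariance matrix depends on the design and on $\beta$, so one example cannot settle this point. We ask how large the loss can be, and whether it must grow with $\lambda$.

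The evidence that we know for this model is numerical; see the efficiency tables of Ghosh and Basu (2016) and the simulations of Hung et al. (2018). Roy et al. (2026) study the trade-off between efficiency and robustness across a class of divergences. A general bound is supplied by the Kantorovich inequality for misweighted least squares; see Tukey (1948), Bloomfield and Watson (1975) and Knott (1975). It involves the ratio of the smallest weight to the largest. Here that ratio is zero whenever $\lambda>0$ and the linear predictor is unbounded, so the bound says nothing even for normal covariates. Our aim is a result like that of Hodges and Lehmann (1956) for the Wilcoxon test: the exact infimum of the efficiency over a nonparametric class of distributions. We know of no earlier result of this kind for the MDPDE in logistic regression.

Section 2 defines the efficiency. Section 3 studies its dependence on $\lambda$ for arbitrary designs. The sharp lower bounds are proved in Section 4 and evaluated in Section 5.

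## 2 Efficiency of the Wald-type test

Write $v(s)=p(s)\{1-p(s)\}$ and
$$
u_\lambda(s)=2^\lambda\,\frac{e^{\lambda s}+e^s}{(1+e^s)^{1+\lambda}}
=\frac{\cosh\{(1-\lambda)s/2\}}{\cosh^{1+\lambda}(s/2)} . \tag{2}
$$
The MDPDE solves $\sum_i u_\lambda(x_i^T\beta)\{p(x_i^T\beta)-y_i\}x_i=0$. The factor $2^\lambda$ only makes $u_\lambda(0)=1$. We have $u_0=1$, $u_1=u_2=4v$, and
$$
\frac{\partial}{\partial\lambda}\log u_\lambda(2x)=-x\tanh\{(1-\lambda)x\}-\log\cosh x. \tag{3}
$$
For $0\le\lambda\le1$ the right side is strictly decreasing in $|x|$. Hence, for $0<\lambda\le1$, the even function $u_\lambda$ decreases strictly from $1$ to $0$ on $[0,\infty)$.

Let $\beta$ satisfy (1) and let $S=X^T\beta$ be the linear predictor. Put
$$
I_F=E[v(S)XX^T],\qquad J_\lambda=E[u_\lambda(S)v(S)XX^T],\qquad K_\lambda=E[u_\lambda^2(S)v(S)XX^T].
$$
The asymptotic covariance matrix of the MDPDE is $\Sigma_\lambda=J_\lambda^{-1}K_\lambda J_\lambda^{-1}$, and $\Sigma_0=I_F^{-1}$. Under the alternatives $\beta+n^{-1/2}d$, the Wald-type statistic is asymptotically chi-square with $r$ degrees of freedom and noncentrality
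$$
\delta_\lambda=d^TM(M^T\Sigma_\lambda M)^{-1}M^Td .
$$
These are Theorem 3 and Corollary 17 in the arXiv version of Basu et al. (2017). The fixed designs of their Remark 4 give the same formulas with a finitely supported $H$.

**Definition 1.** For $M^Td\ne0$, the Pitman efficiency of the Wald-type test relative to the classical Wald test is $\mathrm{ARE}(\lambda)=\delta_\lambda/\delta_0$.

Thus the robust test needs $1/\mathrm{ARE}(\lambda)$ times as many observations to reach the same local power. If $\Sigma_\lambda^{-1}\succeq cI_F$ in the positive semidefinite order, then $\mathrm{ARE}(\lambda)\ge c$ for all $M$ and $d$.

For a finite nonzero measure $\nu$ on $\mathbb R$, define
$$
a(\nu)=\frac{\int u_\lambda\,d\nu}{\nu(\mathbb R)},\qquad b(\nu)=\frac{\int u_\lambda^2\,d\nu}{\nu(\mathbb R)},\qquad R_\lambda(\nu)=\frac{a(\nu)^2}{b(\nu)} .
$$
Suppose that the row belonging to a covariate $D$ has zero off-diagonal entries in each of $I_F$, $J_\lambda$ and $K_\lambda$. Then the test on the coefficient of $D$ has
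$$
\mathrm{ARE}(\lambda)=R_\lambda(\nu),\qquad \nu(\cdot)=E[D^2v(S)1\{S\in\cdot\}]. \tag{4}
$$

## 3 Dependence on the tuning parameter

### 3.1 The generalized variance

Increasing $\lambda$ is usually described as giving up efficiency for robustness. In the following sense this is true for every design.

**Theorem 2.**

(i) For every design and every $\beta$, either $\det\Sigma_\lambda$ is strictly increasing on $[0,1]$, or $\Sigma_\lambda=\Sigma_0$ for all $\lambda$.

(ii) If $\nu$ has a finite second moment, $R_\lambda(\nu)$ is nonincreasing on $[0,1]$.

(iii) For every $\lambda>1$ there is a design with $k=1$ for which $\det\Sigma_\lambda$ has a negative derivative at $\lambda$.

**Proof.** Fix $\lambda>0$ and write $l=\log u_\lambda$, $\dot l=\partial l/\partial\lambda$ and $\omega_t=u_\lambda^tv$. For a function $g$ put $A_t[g]=E[g(S)\omega_t(S)XX^T]$, and let
$$
A_t=A_t[1],\qquad T(t)=\operatorname{tr}(A_t^{-1}A_t[\dot l\,]).
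$$
The functions $l$ and $\dot l$ grow at most linearly and $v$ decays exponentially, so we may differentiate under the expectation. Since $J_\lambda=A_1$ and $K_\lambda=A_2$,
$$
\frac{\partial}{\partial\lambda}\log\det\Sigma_\lambda=2\{T(2)-T(1)\}.
$$
If $(\tilde X,\tilde S)$ is an independent copy of $(X,S)$, then
$$
\begin{aligned}
T'(t)&=\operatorname{tr}(A_t^{-1}A_t[l\dot l\,])-\operatorname{tr}(A_t^{-1}A_t[l]A_t^{-1}A_t[\dot l\,])\\
&=\tfrac12E\Big[\{l(S)-l(\tilde S)\}\{\dot l(S)-\dot l(\tilde S)\}\,\omega_t(S)\omega_t(\tilde S)\,(X^TA_t^{-1}\tilde X)^2\Big].
\end{aligned}\tag{5}
$$
The second equality follows by expanding the product. It is the familiar covariance identity for linear statistics of a determinantal projection process.

For $0<\lambda\le1$, both $l$ and $\dot l$ are strictly decreasing in $|s|$. So $T'\ge0$, and the derivative of $\log\det\Sigma_\lambda$ is nonnegative.

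Suppose that it vanishes. Then, for some $t$, we have $X^TA_t^{-1}\tilde X=0$ almost surely on $\{|S|\ne|\tilde S|\}$. For any $\lambda'$ this gives
$$
u_{\lambda'}(S)X=E\big[u_{\lambda'}(S)\,\omega_t(\tilde S)\tilde X\tilde X^TA_t^{-1}X\mid X\big]=BX,\qquad B=A_t[u_{\lambda'}]A_t^{-1}.
$$
Hence $J_{\lambda'}=BI_F$ and $K_{\lambda'}=BI_FB^T$, so that $\Sigma_{\lambda'}=I_F^{-1}$. This proves (i). The same calculation with $X\equiv1$, and $\nu$ in place of $v\,dH$, proves (ii).

For (iii) let $\kappa=\lambda-1>0$. By (3), for $x>0$,
$$
\frac{d}{dx}\dot l(2x)=\tanh\kappa x-\tanh x+\frac{\kappa x}{\cosh^2\kappa x}\ge(\kappa x-2)e^{-2\kappa x},
$$
while $dl(2x)/dx\to-2$. So $l$ is strictly decreasing and $\dot l$ strictly increasing on some half-line $[s_*,\infty)$ with $s_*>0$. Take $X=(1,S)^T$ with $S$ uniform on $\{\pm s_*,\pm2s_*\}$. Then $A_t$ is diagonal, so $X^TA_t^{-1}\tilde X>0$ when $S\tilde S>0$, and (5) is negative. ∎

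### 3.2 A single hypothesis

The monotonicity does not pass to individual coefficients. The most common testing problem, a binary treatment adjusted for one covariate, already allows any behaviour.

**Theorem 3.** Let $\chi:[0,1]\to[0,1]$ be continuous with $\chi(0)=1$, and let $\eta>0$. There is a finitely supported design $X=(1,S,D)^T$, with $D\in\{-1,1\}$ and $\beta=(0,1,0)^T$, for which the test of $H_0:\beta_2=0$ satisfies
$$
\sup_{0\le\lambda\le1}|\mathrm{ARE}(\lambda)-\chi(\lambda)|<\eta .
$$

**Proof.** We may assume $\chi>0$. By the Weierstrass theorem in the variable $e^{-\lambda}$, there is a nonzero sum $B(\lambda)=\sum_{j=1}^Njc_je^{-j\lambda}$ such that $B(0)=0$ and $1/(1+B^2)$ is uniformly within $\eta/2$ of $\chi$. It suffices to make the asymptotic variance $V(\lambda)$ of the estimated coefficient of $D$ uniformly close to a constant multiple of $1+B(\lambda)^2$.

Write $S=L+t$ and use the regressors $(1,t,D)$, which leaves the coefficient of $D$ unchanged. Up to a constant factor, any finitely supported measure has the form $v\,dH$. Choose the one with

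- mass $1/2$ at each of $(t,D)=(0,\pm1)$;
- mass $\varepsilon|c_j|$ at $(j,\operatorname{sgn}c_j)$, for each $j$ with $c_j\ne0$;
- mass $\varepsilon^2/L^2$ at $(-L,1)$.

Divide the weights $u_\lambda$ by $u_\lambda(L)$, which does not alter $\Sigma_\lambda$. With $\Omega=1/u_\lambda(L)$ and $z=(-1/L,1,-1/L)^T$, we obtain
$$
J_\lambda=\bar J+\varepsilon^2\Omega\,zz^T,\qquad K_\lambda=\bar K+\varepsilon^2\Omega^2zz^T,
$$
where $\bar J$ and $\bar K$ come from the first two groups of points.

Let $c=(0,0,1)^T$, $y=J_\lambda^{-1}c$, $\xi=\varepsilon^2\Omega z^Ty$ and $\gamma=z^T\bar J^{-1}z$. Solving $\bar Jy+\xi z=c$ gives
$$
y=\bar J^{-1}(c-\xi z),\qquad \xi=\theta\,\frac{z^T\bar J^{-1}c}{\gamma},\qquad \theta=\frac{\varepsilon^2\Omega\gamma}{1+\varepsilon^2\Omega\gamma}\in(0,1),
$$
and $V(\lambda)=y^T\bar Ky+\xi^2/\varepsilon^2$.

As $L\to\infty$, (2) shows that $u_\lambda(L+j)/u_\lambda(L)\to e^{-j\lambda}$. The convergence is uniform on $[0,1]$, because $0\le e^{-(1-\lambda)L}-e^{-(1-\lambda)(L+j)}\le j/L$. Thus, with $x_j=(1,j,\operatorname{sgn}c_j)^T$,
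$$
\bar J\to\operatorname{diag}(1,0,1)+\varepsilon\sum_j|c_j|e^{-j\lambda}x_jx_j^T,\qquad \bar K\to\operatorname{diag}(1,0,1)+O(\varepsilon).
$$
Put $A(\lambda)=\sum_jj^2|c_j|e^{-j\lambda}>0$, and invert the first limit by taking the Schur complement for the middle coordinate. For small $\varepsilon$, and all $L$ sufficiently large in terms of $\varepsilon$, we get uniformly in $\lambda$
$$
\gamma=\frac{1+O(\varepsilon)}{\varepsilon A},\qquad z^T\bar J^{-1}c=-\frac BA+O(\varepsilon),
$$
$$
\bar J^{-1}c=(0,-B/A,1)^T+O(\varepsilon),\qquad \bar J^{-1}z=(O(1),O(1/\varepsilon),O(1))^T.
$$
Therefore $\xi=-\varepsilon\theta\{B+O(\varepsilon)\}$ and $y=(O(\varepsilon),O(1),1+O(\varepsilon))^T$. It follows that
$$
V(\lambda)=1+\theta^2B(\lambda)^2+O(\varepsilon).
$$
As $L\to\infty$, $\theta\to1$ uniformly on $[\lambda_0,1]$ for every $\lambda_0>0$. Since $B(0)=0$, this implies $\sup_\lambda(1-\theta^2)B^2\to0$. Take $\varepsilon$ small and then $L$ large. ∎

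For example, the efficiency may be below $0.01$ at $\lambda=0.1$ and above $0.99$ at $\lambda=1$. Any positive lower bound therefore requires a restriction on the design.

## 4 Sharp lower bounds

A distribution is log-concave if it is a point mass or has a log-concave density on some affine subspace. We use two standard facts (Prékopa, 1973; Borell, 1975). Affine images of log-concave distributions, and marginals of log-concave functions, are log-concave. A log-concave density is bounded by $C_1e^{-C_2\|x\|}$ for some positive constants.

**Definition 4.** The pair $(H,\beta)$ belongs to $\mathcal S$ if $H$ is a mixture of log-concave distributions under each of which $S$ is symmetric about zero. For $\mu\ge0$, it belongs to $\mathcal M_\mu$ if $H$ is a mixture of log-concave distributions under each of which $S$ has a mode in $[-\mu,\mu]$. The number of covariates is arbitrary.

The class $\mathcal S$ contains, for zero intercept and arbitrary slopes, every covariate density whose upper level sets are convex and symmetric about the origin. Examples are the centred normal distributions and the centred multivariate $t$ distributions with finite variance.

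Every log-concave design, with any intercept, belongs to some $\mathcal M_\mu$. So does every design with finitely many categorical strata and log-concave covariates within each stratum.

### 4.1 Sections of a log-concave distribution

Let $\mathcal Q$ be the set of nonnegative polynomials of degree at most two on $\mathbb R$. A log-concave function lies above an exponential function between two points where they agree, and below it elsewhere. This comparison is classical in moment inequalities; see Karlin et al. (1961). Conditional second moments need not be log-concave, but the next lemma gives a substitute.

The proof starts from the quantile interpolation of Henstock and Macbeath (1953) and continues it beyond the two given sections. In reducing a problem to line segments it is related to the localization method of Lovász and Simonovits (1993).

**Lemma 5.** Let $(S,F)$ be a log-concave random vector in $\mathbb R^2$. Suppose that $S$ has a density, let $g$ be its upper semicontinuous log-concave version, and put
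$$
G(s)=g(s)\,E[F^2\mid S=s].
$$
Let $s_0<s_1$ with $g(s_0),g(s_1)>0$, and let $\ell(s)=e^{c_0+c_1s}$ agree with $g$ at $s_0$ and $s_1$. Then there is $q\in\mathcal Q$ such that, almost everywhere,
$$
G\ge\ell q\ \text{ on }[s_0,s_1],\qquad G\le\ell q\ \text{ outside }[s_0,s_1].
$$

**Proof.** If $F=f(S)$ with $f$ affine, take $q=f^2$. Otherwise $(S,F)$ has an upper semicontinuous log-concave density $h$. The function $\int h(s,y)\,dy$ is log-concave, and it is upper semicontinuous by Fatou's lemma and the exponential bound. It therefore equals $g$ everywhere, and we may take $G(s)=\int y^2h(s,y)\,dy$.

Suppose first that $h$ has bounded support. For $i=0,1$ let $y_{s_i}(z)$, $0\le z\le1$, be the quantile function of the density $h(s_i,\cdot)/g(s_i)$. It is continuous and increasing. On $(0,1)$ it is continuously differentiable, with
$$
h(s_i,y_{s_i}(z))\,y_{s_i}'(z)=g(s_i).
$$
For every real $s$ define
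$$
y_s(z)=\frac{s_1-s}{s_1-s_0}\,y_{s_0}(z)+\frac{s-s_0}{s_1-s_0}\,y_{s_1}(z),\qquad q(s)=\int_0^1y_s(z)^2\,dz .
$$
Then $q\in\mathcal Q$. For fixed $z\in(0,1)$ the function
$$
\rho_z(s)=h(s,y_s(z))\max\{y_s'(z),0\}
$$
is a product of two log-concave functions of $s$, and it agrees with $\ell$ at $s_0$ and $s_1$. Hence $\rho_z\ge\ell$ on $[s_0,s_1]$ and $\rho_z\le\ell$ outside.

For $s\in[s_0,s_1]$ the map $y_s$ is increasing, so
$$
G(s)\ge\int_0^1y_s(z)^2\rho_z(s)\,dz\ge\ell(s)q(s).
$$

Now let $s>s_1$. We may assume $G(s)>0$. If $h(s,y)>0$, join $(s,y)$ to $(s_0,y_{s_0}(z))$ with $0<z<1$. By convexity of $\{h>0\}$, the height of this segment at $s_1$ lies in $[y_{s_1}(0),y_{s_1}(1)]$. Letting $z\to1$ and $z\to0$ gives $y_s(0)\le y\le y_s(1)$.

The map $y_s$ need not be monotone now. It is absolutely continuous and $y^2h(s,y)$ is bounded, so the substitution rule still applies:
$$
G(s)=\int_0^1y_s(z)^2h(s,y_s(z))\,y_s'(z)\,dz\le\int_0^1y_s(z)^2\rho_z(s)\,dz\le\ell(s)q(s).
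$$
The case $s<s_0$ is the same.

In general, apply this argument, which does not use $\int h=1$, to $h1_{[-N,N]^2}$ for large $N$. The resulting functions satisfy $G_N\to G$ and $\ell_N\to\ell$. The polynomials $q_N$ are uniformly bounded on $[s_0,s_1]$, because $\ell_Nq_N\le G$ there. Any subsequential limit $q$ has the required properties. ∎

### 4.2 The least efficiency

Fix $0<\lambda\le1$. Let $\nu$ be a finite measure with a density, and write $a=a(\nu)$, $b=b(\nu)$. The smallest value of $R_\lambda$ obtainable by mixing $\nu$ with a point mass at zero is
$$
\Gamma(\nu)=\min_{0\le\alpha\le1}\frac{(1-\alpha+\alpha a)^2}{1-\alpha+\alpha b}
=\begin{cases}\dfrac{4(1-a)(a-b)}{(1-b)^2},&2b\le a(1+b),\\[2ex] a^2/b,&\text{otherwise.}\end{cases}\tag{6}
$$
Indeed, the function being minimized is convex, with stationary point $(1-2a+b)/\{(1-a)(1-b)\}>0$. Define
$$
e_{\rm sym}(\lambda)=\Gamma\big(s^2v(s)\,ds\big),\qquad e_{\rm ind}(\lambda)=\Gamma\big(v(s)\,ds\big),
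$$
$$
e_\mu(\lambda)=\min_f\,\Gamma\big(f(s)^2v(s)1\{s>\mu\}\,ds\big),
$$
where $f$ ranges over the nonzero affine functions. The scale of $f$ is irrelevant, so the last minimum is over one parameter in a compact set. All three constants are positive.

**Theorem 6.** Let $0<\lambda\le1$.

(i) If $(H,\beta)\in\mathcal S$, then $\Sigma_\lambda^{-1}\succeq e_{\rm sym}(\lambda)I_F$. Thus $\mathrm{ARE}(\lambda)\ge e_{\rm sym}(\lambda)$ for every linear hypothesis and every direction $d$.

(ii) If $(H,\beta)\in\mathcal M_\mu$, the same statements hold with $e_\mu(\lambda)$.

(iii) Suppose that $H_0$ sets to zero the coefficients of a group of covariates that is independent of the remaining ones, and that $S$ is symmetric and unimodal about zero. Then $\mathrm{ARE}(\lambda)\ge e_{\rm ind}(\lambda)$.

In each case the constant is the infimum of $\mathrm{ARE}(\lambda)$ over the stated class of problems.

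**Proof.** Write $u=u_\lambda$, and let $e$ be the constant of the case in hand.

*Step 1: a linear inequality.* Let $\mathcal N$ consist of the measure $s^2v\,ds$ in case (i), of the measures $qv1\{s>\mu\}\,ds$ with $0\ne q\in\mathcal Q$ in case (ii), and of $v\,ds$ in case (iii). Put $\mathcal E=\{(a(\nu),b(\nu)):\nu\in\mathcal N\}$, and let $\mathcal C$ be the convex hull of $\mathcal E$ and $(1,1)$. We claim that
$$
e=\min_{(a,b)\in\mathcal C}a^2/b .
$$

In cases (i) and (iii) this is the definition. In case (ii), the polynomials $q$ that give $\nu$ total mass one form a filled ellipse, whose boundary consists of the squares $f^2$. The set $\mathcal E$ is an affine image of this ellipse, so it is compact and convex, and each of its boundary points comes from a square. Every point of $\mathcal C$ lies on a segment from $(1,1)$ to a boundary point of $\mathcal E$. This proves the claim.

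Let $(a_*,b_*)$ attain the minimum and put $\tau=a_*/b_*$. The gradient of $a^2/b$ at this point is $(2\tau,-\tau^2)$. Optimality over the convex set $\mathcal C$ therefore gives $2\tau a-\tau^2b\ge e$ on $\mathcal C$. In terms of the even function
$$
\phi(s)=\{2\tau u(s)-\tau^2u(s)^2-e\}\,v(s),
$$
this says that $\phi(0)\ge0$ and, in the three cases respectively,
$$
\int s^2\phi\,ds\ge0,\qquad \int_\mu^\infty q\phi\,ds\ge0\ \text{ for all }q\in\mathcal Q,\qquad \int\phi\,ds\ge0. \tag{7}
$$

The expression $2\tau u-\tau^2u^2-e$ is concave in $u$, negative at $u=0$ and nonnegative at $u=1$. So there is $s_1$ such that
$$
\phi(s)\ge0\ \text{ for }|s|\le s_1,\qquad \phi(s)<0\ \text{ for }|s|>s_1. \tag{8}
$$
By (7) we have $s_1>0$, and $s_1>\mu$ in case (ii).

*Step 2: the bounds in (i) and (ii).* Since $(J_\lambda-\tau K_\lambda)K_\lambda^{-1}(J_\lambda-\tau K_\lambda)\succeq0$,
$$
\Sigma_\lambda^{-1}-eI_F\succeq2\tau J_\lambda-\tau^2K_\lambda-eI_F=E[\phi(S)XX^T].
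$$
It remains to show that $E[\phi(S)F^2]\ge0$ for every $F=c^TX$. This expectation is linear in $H$, so we may suppose that $H$ is a single log-concave component. If $S$ is constant, it lies in $[-s_1,s_1]$ and (8) applies. Otherwise the expectation equals $\int\phi G\,ds$, with $g$ and $G$ as in Lemma 5.

In case (i), $g$ is even. If $g(s_1)=0$, then $|S|\le s_1$ almost surely and we are done. If not, apply Lemma 5 with $s_0=-s_1$, so that $\ell$ is the constant $g(s_1)$. By (8),
$$
\int\phi G\,ds\ge g(s_1)\int\phi q\,ds .
$$
Now $\int s\phi\,ds=0$, and (7) and (8) give $\int\phi\,ds\ge s_1^{-2}\int s^2\phi\,ds\ge0$. The constant and quadratic coefficients of $q$ are nonnegative. Hence $\int\phi q\,ds\ge0$.

In case (ii), the integral over $[-\mu,\mu]$ is nonnegative by (8). Consider $(\mu,\infty)$. The density $g$ is nonincreasing on $[\mu,\infty)$, so there is nothing to prove if $g(s_1)=0$. Otherwise apply Lemma 5 with $s_0=\mu$. Then $\ell$ is nonincreasing, so $G\ge g(s_1)q$ on $[\mu,s_1]$ and $G\le g(s_1)q$ on $(s_1,\infty)$. By (8) and (7),
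$$
\int_\mu^\infty\phi G\,ds\ge g(s_1)\int_\mu^\infty\phi q\,ds\ge0 .
$$
The same argument applied to $-S$ deals with $(-\infty,-\mu)$.

*Step 3: the bound in (iii).* Centre the tested covariates, which changes only the intercept. The matrices $I_F,J_\lambda,K_\lambda$ become block diagonal. Their tested blocks are the covariance matrix of these covariates multiplied by $E[u^j(S)v(S)]$, $j=0,1,2$. Hence $\mathrm{ARE}(\lambda)=R_\lambda(\nu)$, where $\nu$ is the law of $S$ weighted by $v$.

The law of $S$ consists of a possible atom at zero and an even density $g$ that is nonincreasing in $|s|$. By (8) and (7), $E\phi(S)\ge g(s_1)\int\phi\,ds\ge0$. Therefore
$$
R_\lambda(\nu)\ge2\tau a(\nu)-\tau^2b(\nu)\ge e.
$$

*Step 4: sharpness.* For (i), take $X=(1,S)^T$ and $\beta=(0,1)^T$, with $S$ a mixture of $N(0,\varepsilon^2)$ and $N(0,\varepsilon^{-2})$. Formula (4) applies to the slope. After weighting by $s^2v$ and normalizing, the two components converge weakly, as $\varepsilon\to0$, to the point mass at zero and to the normalized measure $s^2v\,ds$. For each $\varepsilon$ choose the mixing proportion so that the weighted components have masses in the ratio $(1-\alpha):\alpha$, where $\alpha$ is the minimizer in (6). The efficiency then tends to $e_{\rm sym}(\lambda)$.

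For (iii), use the same construction with the weight $v$, and test an additional independent covariate.

For (ii), let $f$ attain $e_\mu(\lambda)$, and take $X=(1,S,D)^T$ with $\beta=(0,1,0)^T$. Let $(S,D)$ be a mixture of the point masses at $(0,\pm1)$ and the uniform distributions on the two segments
$$
\{(s,\pm f(s)):\mu\le s\le L\},
$$
with equal weights for the two signs. This pair belongs to $\mathcal M_\mu$, and (4) applies to $D$ by the sign symmetry. Choose the proportions as before and let $L\to\infty$. ∎

**Corollary 7.** The three constants are nonincreasing in $\lambda\in(0,1]$, and
$$
e_{\rm sym}(1)=\frac{40\pi^2(\pi^2+12)}{(7\pi^2+60)^2}=0.518\ldots,\qquad e_{\rm ind}(1)=\frac56 .
$$
In particular, on $\mathcal S$ any Wald-type test with $\lambda\le1$ and $2n$ observations has greater asymptotic local power than the classical Wald test with $n$ observations.

**Proof.** Each constant is an infimum of $R_\lambda$ over a family of measures that does not depend on $\lambda$, so Theorem 2(ii) gives the monotonicity.

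Let $\mathrm B$ and $\psi$ be the beta and digamma functions. Differentiating $\int e^{ts}p^x(1-p)^y\,ds=\mathrm B(x+t,y-t)$ twice at $t=0$ gives
$$
\int s^2p^x(1-p)^y\,ds=\mathrm B(x,y)\big[\{\psi(x)-\psi(y)\}^2+\psi'(x)+\psi'(y)\big]. \tag{9}
$$
With $u_1=4v$, the measure $v\,ds$ has $(a,b)=(2/3,\,8/15)$, which falls under the second case of (6). The measure $s^2v\,ds$ has $(a,b)=(2/3-4/\pi^2,\;8/15-4/\pi^2)$, which falls under the first. Substitution gives the stated values. ∎

The next result describes the worst case when one of the two outcomes may be rare.

**Corollary 8.** For $0<\lambda\le1$,
$$
\lim_{\mu\to\infty}\frac{e_\mu(\lambda)}{u_\lambda(\mu)}=\frac{4\big\{1+\lambda+\lambda^2-\lambda\sqrt{\lambda^2+2\lambda+2}\big\}}{(1+\lambda)^3}.
$$

**Proof.** A measure on $(\mu,\infty)$ has $a\le u_\lambda(\mu)$ and $b\le u_\lambda(\mu)a$. For large $\mu$ the first case of (6) therefore applies, and $\Gamma=4a\{1+O(u_\lambda(\mu))\}$ uniformly in $f$.

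Put $s=\mu+t$. Then $u_\lambda(s)/u_\lambda(\mu)\to e^{-\lambda t}$ and $v(s)/v(\mu)\to e^{-t}$, and these ratios are bounded by $1$ and $4e^{-t}$. By dominated convergence,
$$
\min_f\frac{a}{u_\lambda(\mu)}\to\min_f\frac{\int_0^\infty f(t)^2e^{-(1+\lambda)t}\,dt}{\int_0^\infty f(t)^2e^{-t}\,dt}.
$$
The functions $1$ and $1-t$ are orthonormal for $e^{-t}dt$. So the limit is the smaller eigenvalue of
$$
\frac1{(1+\lambda)^3}\begin{pmatrix}(1+\lambda)^2&\lambda(1+\lambda)\\ \lambda(1+\lambda)&1+\lambda^2\end{pmatrix},
$$
which is one quarter of the stated constant. ∎

Write $p_0=p(-\mu)$ for the smallest response probability allowed at the mode of a component. The least efficiency is then of exact order $p_0^\lambda$ as $p_0\to0$. For $\lambda=1$ it is asymptotic to $2(3-\sqrt5)\,p_0$.

**Remark 9.** Theorem 6 uses only that the weight is even, continuous and strictly decreasing in $|s|$ from $1$ to $0$. It therefore holds for every weighted score equation with such a weight. For the least absolute deviations fit of Morgenthaler (1992), where $u=2\sqrt v$, the constants in (i) and (iii) are approximately $0.751$ and exactly $3\pi^2/32=0.925\ldots$.

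## 5 Numerical examples

Since $u_\lambda=2^\lambda\{p^\lambda(1-p)+p(1-p)^\lambda\}$, formulas (6) and (9) give $e_{\rm sym}$ and $e_{\rm ind}$ in closed form. The table lists them, rounded to three decimals, at the tuning parameters used in the simulation of Basu et al. (2017). Their uncontaminated model, with standard normal covariates and $\beta=(0,1,1)^T$, belongs to $\mathcal S$.

| $\lambda$ | $e_{\rm ind}(\lambda)$ | $e_{\rm sym}(\lambda)$ | $R_\lambda(s^2v\,ds)$ |
|---|---|---|---|
| 0.1 | 0.992 | 0.972 | 0.975 |
| 0.5 | 0.906 | 0.703 | 0.719 |
| 1 | 0.833 | 0.518 | 0.534 |

By (4), the last column is the limiting efficiency for the slope of one centred normal covariate, with zero intercept, as that slope tends to infinity. An ordinary normal design with a strong signal thus comes within $0.02$ of the worst case over all of $\mathcal S$.

Without symmetry the loss can be much greater. For $\lambda=1$, the minimization that defines $e_\mu$ gives about $0.37$ at $\mu=0$. It gives about $0.13$ at $\mu=\log9$, where the response probability at the mode of each component lies between $0.1$ and $0.9$.

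## 6 Concluding Remarks

For arbitrary designs, increasing $\lambda$ in $[0,1]$ never improves the generalized variance, but it says nothing about the power of a particular test. For mixtures of log-concave designs the loss has a sharp bound that does not depend on the number of covariates or on the hypothesis. On the symmetric class, the Wald-type tests with $\lambda\le1$ cost less than a doubling of the sample size. For a randomized treatment and a linear predictor that is symmetric and unimodal about zero, they cost at most $20\%$ more observations. With rare outcomes the cost can be arbitrarily large, so $\Sigma_\lambda$ should be evaluated on the actual design before $\lambda$ is chosen.

The constants in Theorem 6(i) and (ii) are sharp over mixtures. We have not determined the best constants for a single log-concave distribution. In the symmetric case, that constant lies between the last two columns of the table.
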